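# Universal Finite Warm Starts for a Continuum of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A warm start supported on finitely many tasks rules out almost every task met at deployment. One would expect Thompson sampling started from it to resolve the environment only up to the spacing of that support. We show that its resolution can be unlimited, and we characterize what it can learn. For Bernoulli or Gaussian rewards and $d$ candidate arms, we construct one finite set of tasks, using additional arms whose means are unknown and arbitrary. For any disjoint effectively open sets $O_1,\dots,O_d$, a reweighting of these tasks makes unmodified Thompson sampling settle on candidate $j$ exactly when the candidate means lie in $O_j$. This holds with any prescribed confidence on every task in a cube. Conversely, the region on which a finite warm start settles on an arm is always effectively open. The construction also gives a fixed finite support that finds the best candidate at every gap $\Delta>0$ within $\Delta^{-O(1)}\log^3(1/\delta)$ rounds. Finally, the long-run Bayes regret of a warm start cannot be computed from its weights, even approximately.

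## 1 Introduction

Once a bandit learner is deployed, its prior may be the only part that can still be changed. Mukherjee et al. (2026) therefore treat the prior as a control variable. They keep Thompson sampling fixed and optimize its warm start against Kullback–Leibler (KL) shifts of a population estimated from past tasks. They note that such shifts cannot leave the support of the reference, and they ask for a regret bound for arbitrary priors. Both points lead to one question: how much control does a finitely supported prior give over the learner on tasks that it rules out?

The natural guess is very little. The posterior can only move mass among finitely many wrong models. Sensitivity bounds are vacuous when the deployment population is singular with respect to the prior (Liu and Li, 2016; Simchowitz et al., 2021), and guarantees for misspecified latent bandits contain a term linear in the horizon (Hong et al., 2020). The theory of misspecified learning identifies which actions can be limits (Esponda and Pouzo, 2016; Fudenberg et al., 2021). For Thompson sampling, Dai et al. (2026) classify the dynamics with two arms and two models, and give sufficient conditions for larger classes.

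We determine how the limit that is actually reached can depend on the task. With the help of auxiliary arms, the weights on one fixed support can prescribe any rule whose decision regions are enumerable unions of open boxes. No finite warm start can do more.

Our method is to make the posterior carry out a computation, with pull counts as its memory. Learning dynamics are known to be capable of computation in a noiseless and exactly specified game (Andrade et al., 2022). Here every coefficient of the dynamics depends on an unknown mean, and these means range independently over an interval. We route the data so that the unknown coefficients cancel exactly. We then break the cancellation at chosen places, which lets the computation read the task to unlimited precision.

**Contributions.**

- **Characterization.** One finite support realizes every settling rule on the candidate arms that any finite warm start can realize. These are exactly the rules with effectively open regions (Theorem 2).
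- **Learning outside the support.** A fixed finite support finds the best candidate at arbitrarily small gaps, with polylogarithmic regret when that candidate is optimal (Theorem 3).
- **Limits on regret bounds.** No algorithm approximates the long-run Bayes regret from the weights, even for a fixed population with a smooth density (Corollary 1).

Section 2 sets up the problem, and Section 3 reduces the learner to a deterministic inequality. Section 4 builds the warm start, Section 5 states the guarantees, and Section 6 discusses limitations. Appendix A covers further related work, and Appendix B contains the proofs.

## 2 Problem Setting

Rewards are either Bernoulli, with means in $\mathbb M=(0,1)$, or Gaussian with unit variance, with means in $\mathbb M=\mathbb R$. Fix a compact interval $I\subset\mathbb M$ with rational endpoints and length $|I|>0$. A deployment task is a vector $\vartheta\in I^A$ of arm means. Arms $1,\dots,d$ are the *candidates*, and the others are *auxiliary*.

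A *finite warm start* is a prior

$$\pi_w=\sum_{m=1}^M w_m\,\delta_{\theta^m} \tag{1}$$

with positive rational weights and rational *atoms* $\theta^m\in\mathbb M^A$, each having a unique best arm. In round $t$, Thompson sampling draws an index $m_t$ from the exact posterior $\pi_t$ and plays the best arm $A_t$ of $\theta^{m_t}$. We write

$$\mathrm{BR}_T(\vartheta;\pi_w)=\mathbb E\sum_{t=1}^T\big(\max_a\vartheta_a-\vartheta_{A_t}\big),$$

and $\mathrm{BR}_T(Q;\pi_w)$ for its average over a population $Q$.

The learner *settles* on arm $j$ if $A_t=j$ for all large $t$. The *basin* of arm $j$ is the set of $\vartheta\in I^A$ on which this has probability greater than $1/2$. A subset of a cube is *effectively open* if it is the intersection of the cube with a union of open rational boxes that some program enumerates.

## 3 A Deterministic Model of the Posterior

### 3.1 Scores

Let $\mathrm{kl}(x,v)$ be the KL divergence between the reward laws with means $x$ and $v$, and put

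$$J_x(v,v')=\mathrm{kl}(x,v)-\mathrm{kl}(x,v').$$

Fix a default task $\theta^0$ and numbers $\omega_m$. The weights *match* $\omega$ if $\log w_m-\omega_m$ varies by at most $1$ over $m$. With $n_a$ the number of pulls of arm $a$ before round $t$, the *score* of atom $m$ is

$$S(m)=\omega_m+\sum_a n_a\,J_{\vartheta_a}(\theta^0_a,\theta^m_a). \tag{2}$$

Up to a common term, the scores are the natural coordinates of the belief ODE of Mukherjee et al. (2026), evaluated at the realized counts.

**Lemma 1** (The sampled atom nearly leads)**.** *Fix the atoms and $\delta\in(0,1/2)$. There is $B=O(\log^2(1/\delta))$, independent of $\omega$ and $\vartheta$, such that the following holds for matching weights. With probability at least $1-\delta$, for all $t$ and $m$,*

$$S(m_t)\ \ge\ S(m)-B-2\log t-\sum_{a:\ \theta^m_a\ne\theta^{m_t}_a}n_a^{2/3}. \tag{3}$$

Appendix B.1 proves Lemma 1. Our construction uses no other property of the learner.

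### 3.2 The Means Used by the Atoms

Every coordinate of every atom will be one of eight rationals

$$\mathsf b'<\mathsf b<\mathsf s<\mathsf s'<\mathsf g<\mathsf c<\mathsf h<\mathsf H,$$

of which only $\mathsf c$ lies in $I$. Suppressing the subscript $x$, we require for all $x\in I$ that

$$1\le J(\mathsf g,\mathsf c)\le J(\mathsf h,\mathsf g)\le J(\mathsf H,\mathsf g), \tag{4}$$

$$\kappa:=\frac{J(\mathsf s,\mathsf g)}{J(\mathsf H,\mathsf g)}\ge6,\qquad \rho:=\frac{J(\mathsf s',\mathsf g)}{J(\mathsf s,\mathsf g)}\in[1/2,1], \tag{5}$$

$$J(\mathsf b,\mathsf H)\ge20G\,J(\mathsf H,\mathsf g),\qquad J(\mathsf b',\mathsf b)\ge10\,J(\mathsf b,\mathsf h). \tag{6}$$

Here $G=2\bar\kappa+1$ for an integer $\bar\kappa\ge\max_I\kappa$.

Such values exist because $\min_{x\in I}\mathrm{kl}(x,v)\to\infty$ as $v$ approaches either end of $\mathbb M$. Choose $\mathsf c,\mathsf g,\mathsf h,\mathsf H,\mathsf s$ in this order, then $\mathsf s'$ close to $\mathsf s$, then $\mathsf b$ and $\mathsf b'$.

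Write the reward density as $p_v(y)\propto\exp(\zeta(v)y-\psi(v))$, with a factor depending only on $y$ omitted. Then

$$J_x(v,v')=(\zeta(v')-\zeta(v))\,x+\psi(v)-\psi(v').$$

So $\rho$ is a ratio of affine functions of $x$. It is not constant, because the strictly convex curve $(\zeta,\psi)$ contains no three collinear points. Hence $\rho'$ never vanishes on $I$, and $\rho(x)$ determines $x$. For an arm $a$, we write $\kappa_a$ and $\rho_a$ for the values at $x=\vartheta_a$.

## 4 Construction of the Warm Start

Section 4.1 describes the computations to be performed. Section 4.2 translates them into instructions acting on pull counts, and Section 4.3 translates the instructions into atoms.

### 4.1 Circuits

A *circuit* $\Phi$ is a composition of layers acting on a fixed vector $v$ of real *wires*. Each output wire of a layer is one of

$$v_a,\qquad \rho_jv_a,\qquad v_a+v_b,\qquad v_a-v_b,\qquad \max\{v_a,v_b\},$$

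where $a\ne b$ and $j$ is a candidate. A wire multiplied by $\rho_j$ feeds no other gate of that layer, and the first layer is the identity. By adding scratch wires, any map built from these operations can be put in this form. This includes zero, minima and absolute values. We designate $d$ wires $o_1,\dots,o_d$ as outputs.

Given $v^0$ and $\varepsilon>0$, an *$\varepsilon$-orbit* is a sequence starting at $v^0$ with

$$\|v^{i+1}-\Phi(v^i)\|_\infty\le\varepsilon2^{-i}.$$

Output $j$ is *silent* if $o_j<-\varepsilon$ throughout every $\varepsilon$-orbit. It *fires by step $N$* if every $\varepsilon$-orbit has $o^i_j>\varepsilon$ for some $i\le N$. These properties depend on the task only through $\rho_1,\dots,\rho_d$.

### 4.2 From Circuits to Instructions

**Items.** Counts are nonnegative, so we store each wire as a difference $a^+-a^-$ of two positive *items*. Two further items $y_\circ,y_\bullet$ are both replaced by $y_\circ+y_\bullet$ in every layer. The gates become the following maps.

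| Gate | New positive item | New negative item |
|---|---|---|
| $v_a$ | $a^++y_\circ$ | $a^-+y_\circ$ |
| $\rho_jv_a$ | $\rho_ja^++y_\circ$ | $\rho_ja^-+y_\circ$ |
| $v_a+v_b$ | $a^++b^+$ | $a^-+b^-$ |
| $v_a-v_b$ | $a^++b^-$ | $a^-+b^+$ |
| $\max\{v_a,v_b\}$ | $\max\{a^++b^-,\ a^-+b^+\}$ | $a^-+b^-$ |

Let $r$ be the number of items. For $\|v^0\|_\infty\le1/2$, the initial item vector $y^0$ has $(a^+,a^-)=(1+v^0_a,1)$ and $y_\circ=y_\bullet=1$.

**Registers.** We use $2r$ arms, indexed by $\mathbb Z_{2r}$, as *registers*. The candidates serve as $d$ of the even registers. The *level* of register $p$ is $x_p=n_pJ_{\vartheta_p}(\mathsf H,\mathsf g)$. A *plain read* of $p$ returns $\kappa_px_p$, and a *marked read* returns $\rho_p\kappa_px_p$. There are two kinds of instruction.

- A *write* has a target $p$ and a demand $D$. The demand is either a constant or a sum of reads of one or two other registers. Its intended effect is $x_p\leftarrow\max\{x_p,D\}$.
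- *Test $j$* compares plain reads $D$ and $D'$ of two odd registers. It is intended to commit to candidate $j$ if $D>D'$.

**Cancelling the unknown gains.** Each read multiplies by an unknown $\kappa_p$. We therefore carry every item once around the ring before combining it with another. A layer starts with item $i$ in register $2i$ and consists of $2r$ *hops*.

In hop $s<2r$, each item $i$ is read from register $2i+s-1$ and written to register $2i+s$. An item that is to be multiplied by $\rho_j$ gets a marked read when it leaves candidate $j$. All other reads are plain. In hop $2r$, the sums in the table are read from the odd registers and written to the even ones, with two successive writes for a maximum.

Every item is thus read from every register, and collects the same gain

$$K=\prod_{p\in\mathbb Z_{2r}}\kappa_p .$$

**The program.** For a scale $Z$, the program starts with $r$ *loads*, which are writes of the constants $Zy_i^0$ to the registers $2i$. It then executes the layers of $\Phi$. Just before the last hop of the first layer, test $j$ reads the positive item of $o_j$ as $D$ and the negative item as $D'$, for each $j$. The program is repeated cyclically, and one repetition is a *pass*.

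### 4.3 From Instructions to Atoms

Let $P$ be twice the number of instructions. Place the instructions, in order, in the odd *phases* of $\mathbb Z_P$, and leave the even phases empty. Add one *clock arm* per phase and one *flag arm* per candidate, so that $A=2r+P+d$.

The default task has mean $\mathsf g$ on registers and $\mathsf b$ on clock and flag arms. The atoms differ from it as follows.

| Atom | Clock arms | Registers | Flags | Best arm |
|---|---|---|---|---|
| Idle $\mathsf I_k$, for each phase $k$ | $k\mapsto\mathsf h$, $k-1\mapsto\mathsf g$ | those read in $D$ $\mapsto\mathsf s$ (plain) or $\mathsf s'$ (marked) | | clock $k$ |
| Write $\mathsf W_k$, for a write in phase $k$ | as in $\mathsf I_k$ | target $\mapsto\mathsf H$ | | target |
| Alarm $\mathsf L_j$, for test $j$ in phase $k$ | as in $\mathsf I_k$ | the one read in $D'$ $\mapsto\mathsf s$ | $j\mapsto\mathsf H$ | flag $j$ |
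| Final $\mathsf F_j$ | all $\mapsto\mathsf b'$ | candidate $j\mapsto\mathsf c$ | $j\mapsto\mathsf g$ | candidate $j$ |

The atoms depend on neither $v^0$ nor $Z$, and all of them lie outside $I^A$.

**Weights.** Put $R=600\bar\kappa GZ$. Start from $\omega=0$ and make three changes:

- Add $R$ for the atoms of phases $0$ and $1$.
- Subtract the loaded constant for the idle atom of each load.
- Subtract $10R$ for the final atoms.

Choose any rational weights that match $\omega$.

**Resulting scores.** The level $u_k$ of clock arm $k$ is its count times $J(\mathsf b,\mathsf h)$, with $R$ added to $u_0$. The level $f_j$ of flag $j$ is its count times $J(\mathsf b,\mathsf H)$. Each $J$ is evaluated at the mean of the arm concerned, and every level is at least the corresponding count. For clock arms and flags respectively, put

$$\eta_k=\frac{J(\mathsf h,\mathsf g)}{J(\mathsf b,\mathsf h)},\qquad \eta'_j=\frac{J(\mathsf H,\mathsf g)}{J(\mathsf b,\mathsf H)}.$$

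Both are at most $1/(20G)$ and are bounded away from zero uniformly in $\vartheta$. Define

$$C_k=u_k+(1+\eta_{k-1})u_{k-1},\qquad \widetilde C_k=C_k-\eta_0R\,\mathbf 1\{k=1\},\qquad U=\sum_ku_k .$$

With $D=0$ in empty phases and $p$ the target of a write, (2) becomes

$$\begin{aligned}
S(\mathsf I_k)&=\widetilde C_k-D, & S(\mathsf W_k)&=\widetilde C_k-x_p,\\
S(\mathsf L_j)&=\widetilde C_k-D'+f_j,\quad & S(\mathsf F_j)&=(1+\eta_j')f_j+n_jJ_{\vartheta_j}(\mathsf g,\mathsf c)-U'.
\end{aligned} \tag{7}$$

The term $U'$ collects the clock penalties and the offset $10R$. By (6), $10U\le U'\le C_2U$ for a constant $C_2$.

The terms $C_k$ pass control from each phase to the next. Within a phase they cancel, so the write atom leads until $x_p$ reaches $D$. A successful test starts a self-reinforcing run on a flag, which hands control to the final atom.

## 5 Long-Run Analysis

Theorem 1 shows that the learner executes the circuit on every task, and Theorem 2 derives the characterization from it. Throughout, $\varepsilon$ and $\delta$ are rational.

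**Theorem 1** (Execution of a circuit)**.** *Fix a circuit and its atoms. There is a constant $C$ with the following property. From a rational $v^0$ with $\|v^0\|_\infty\le1/2$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$, one can compute weights such that, for every $\vartheta\in I^A$, with probability at least $1-\delta$:*

*(a) If all outputs are silent, every clock arm is pulled infinitely often, and the fraction of rounds spent on clock arms tends to one.*

*(b) If output $j$ fires by step $N$ and the others are silent, then $A_t=j$ for all $t\ge C^{N+1}\varepsilon^{-3}\log^3(1/\delta)$.*

Appendices B.2–B.4 prove Theorem 1.

**Theorem 2** (Universality and its converse)**.** *Every basin of every finite warm start is effectively open. Moreover, for every $d\ge1$ there are $A$ and rational atoms $\theta^1,\dots,\theta^M\in\mathbb M^A$ such that the following are equivalent for sets $O_1,\dots,O_d\subseteq I^d$.*

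*(a) Some finite warm start, on some number $A'\ge d$ of arms, gives each candidate $j$ the basin $O_j\times I^{A'-d}$.*

*(b) The sets $O_j$ are disjoint and effectively open.*

*(c) For every $\delta\in(0,1/2)$ there are weights on $\theta^1,\dots,\theta^M$ with the following property. For every $\vartheta\in I^A$, with probability at least $1-\delta$, Thompson sampling settles on arm $j$ if $\vartheta_{1:d}\in O_j$, and settles on no arm if $\vartheta_{1:d}\notin\bigcup_jO_j$.*

*The weights in (c) are computable from $\delta$ and programs enumerating the sets.*

Appendices B.5 and B.6 prove Theorem 2. The number of atoms does not depend on the rule, its resolution or the confidence. The set of shifts that a warm start tolerates can therefore have infinitely many components, or alternate infinitely often along a ray. No single radius describes it in general.

**Theorem 3** (Finding the best candidate at every gap)**.** *For every $d\ge2$ there are $A$, a finite set of atoms and a constant $C$ such that, for every $\delta\in(0,1/2)$, one choice of weights has the following property. If $\vartheta\in I^A$ and candidate $j$ exceeds every other candidate by at least $\Delta\in(0,1]$, then*

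$$\mathbb P_\vartheta\Big(A_t=j\ \text{ for all }t\ge C\Delta^{-C}\log^3(1/\delta)\Big)\ge1-\delta .$$

*If no auxiliary arm is better than $j$, the weights for $\delta=1/T$, with $T\ge3$, give $\mathrm{BR}_T(\vartheta;\pi_w)=O(\Delta^{-C}\log^3T)$.*

Appendix B.7 proves Theorem 3. Neither the atoms nor the weights depend on $\Delta$. The auxiliary arms may be duplicate entries for the candidates in the action list, in which case the last condition holds automatically.

**Corollary 1** (Long-run regret is not computable)**.** *Fix the atoms of Theorem 2. Let $Q$ be any population on $I^A$ under which arm $1$ exceeds all other arms by at least $\Delta>0$, and let $0<\delta|I|<(1-\delta)\Delta$. No algorithm can distinguish, from $w$, between*

$$\limsup_{T\to\infty}\frac{\mathrm{BR}_T(Q;\pi_w)}T\le\delta|I|
\qquad\text{and}\qquad
\liminf_{T\to\infty}\frac{\mathrm{BR}_T(Q;\pi_w)}T\ge(1-\delta)\Delta .$$

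Appendix B.7 proves the corollary. Computable bounds on the long-run regret rate of arbitrary priors must therefore be loose for some weights, even among priors with the same support as a fixed reference.

## 6 Conclusion and Limitations

With auxiliary arms, reweighting one finite set of tasks gives Thompson sampling every settling rule that a finite warm start can have. Finite support therefore does not by itself force a misspecification floor on regret. The same expressiveness rules out a computable description of long-run regret.

The number of auxiliary arms and the constants are large, and the atoms are designed rather than drawn from historical data. The results describe what initialization can do and are not a practical method. Theorem 2 prescribes basins as functions of the candidate means only. We do not know whether every arm can be a candidate when $A$ is large, or how few auxiliary arms suffice.

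## References

Andrade, G. P., Frongillo, R., and Piliouras, G. (2022). No-regret learning in games is Turing complete. *arXiv:2202.11871*.

Asarin, E., Maler, O., and Pnueli, A. (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37.

Chen, H.-L., Doty, D., and Soloveichik, D. (2014). Rate-independent computation in continuous chemical reaction networks. In *Innovations in Theoretical Computer Science*.

Dai, X., Chen, D., and Qian, Y. (2026). Dynamic decision-making under model misspecification: A stochastic stability approach. *arXiv:2602.17086*.

Esponda, I. and Pouzo, D. (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 84.

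Esponda, I., Pouzo, D., and Yamamoto, Y. (2021). Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory*, 195.

Frick, M., Iijima, R., and Ishii, Y. (2023). Belief convergence under misspecified learning: A martingale approach. *Review of Economic Studies*, 90.

Fudenberg, D., Lanzani, G., and Strack, P. (2021). Limit points of endogenous misspecified learning. *Econometrica*, 89.

Gamarnik, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 27.

Genin, K. and Kelly, K. T. (2017). The topology of statistical verifiability. In *Theoretical Aspects of Rationality and Knowledge*.

Hong, J., Kveton, B., Zaheer, M., Chow, Y., Ahmed, A., and Boutilier, C. (2020). Latent bandits revisited. In *Advances in Neural Information Processing Systems*.

Liu, C.-Y. and Li, L. (2016). On the prior sensitivity of Thompson sampling. In *Algorithmic Learning Theory*.

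Min, S., Moallemi, C. C., and Russo, D. J. (2020). Policy gradient optimization of Thompson sampling policies. *arXiv:2006.16507*.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Mukherjee, S., Basu, D., Brandt, J., Bengs, V., Hüllermeier, E., and Vollmer, S. J. (2026). Distributionally robust warm starts for a population of bandits. In *European Workshop on Reinforcement Learning*.

Shapley, L. S. (1964). Some topics in two-person games. In *Advances in Game Theory*.

Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*, 50.

Simchowitz, M., Tosh, C., Krishnamurthy, A., Hsu, D., Lykouris, T., Dudík, M., and Schapire, R. E. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. In *Advances in Neural Information Processing Systems*.

van de Plassche, R. J. (1976). Dynamic element matching for high-accuracy monolithic D/A converters. *IEEE Journal of Solid-State Circuits*, 11.

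Zhou, Z., Hajek, B., Choi, N., and Walid, A. (2022). Regenerative particle Thompson sampling. *arXiv:2203.08082*.

## A Extended Related Work

Min et al. (2020) tune the prior of Thompson sampling as a policy parameter, and Zhou et al. (2022) study which atoms of a fixed finite prior survive. Describing a misspecified posterior by count-weighted divergences, as Lemma 1 does, goes back to Berk (1966) and Esponda et al. (2021). Our converse uses the arguments of Fudenberg et al. (2021) on possible and stable limit actions, together with the likelihood-ratio supermartingales of Frick et al. (2023). Genin and Kelly (2017) relate open sets to statistically verifiable hypotheses for unrestricted procedures.

Universal computation is known for piecewise-constant flows (Asarin et al., 1995), recurrent networks (Siegelmann and Sontag, 1995), constrained random walks (Gamarnik, 2002) and replicator dynamics (Andrade et al., 2022). In those constructions the designer specifies the dynamics. Here the designer specifies only the prior, which must work for a whole cube of environments and compute a function of the environment.

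Three devices in Section 4 have precedents. The clock is a best-response cycle with geometrically growing runs, as in Shapley (1964). Storing a signed number as a difference is the dual-rail encoding used by Chen et al. (2014). Rotating signals through mismatched components resembles dynamic element matching in analog circuits (van de Plassche, 1976).

## B Proofs

Constants, including those in $O(\cdot)$, depend only on the reward family, $I$, the circuit and its atoms. They are uniform in the task, the weights and time.

### B.1 The Sampled Atom Nearly Leads

*Proof of Lemma 1.* Draw the rewards of each arm in advance, and let $s_a(n)$ be the sum of the first $n$ rewards of arm $a$. The log-odds $\log(\pi_t(m)/\pi_t(m'))$ differ by at most $1$ from

$$S(m)-S(m')+\sum_a\big(\zeta(\theta^m_a)-\zeta(\theta^{m'}_a)\big)\big(s_a(n_a)-n_a\vartheta_a\big).$$

*Step 1: reward noise.* Let $\Lambda>0$ bound all the differences of $\zeta$ above. Rewards are $1$-sub-Gaussian, and $(n^{2/3}+B_1)^2/n\ge n^{1/3}/2+2\sqrt{B_1}$. A union bound therefore gives

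$$\Lambda|s_a(n)-n\vartheta_a|\le n^{2/3}+B_1\quad\text{for all }a,n,$$

except with probability $O(e^{-\sqrt{B_1}/\Lambda^2})$.

*Step 2: posterior sampling.* The event $\pi_t(m_t)<e^{-B_2}t^{-2}$ has probability at most $Me^{-B_2}t^{-2}$. It occurs for some $t$ with probability at most $2Me^{-B_2}$.

Choose $B_1=O(\log^2(1/\delta))$ and $B_2=O(\log(1/\delta))$ so that each failure probability is at most $\delta/2$. Then (3) holds with $B=AB_1+B_2+1$. □

In Appendices B.2–B.4, $Z$ is the least integer exceeding $\max\{B^{3/2},Z_0\varepsilon^{-3}\}$, where $Z_0$ is a sufficiently large constant. We fix a task and a trajectory satisfying (3), so all arguments are deterministic. The *slack* is the quantity subtracted on the right of (3). It is always $O(Z^{2/3}+t^{2/3})$.

### B.2 The Clock and the Instructions

Let $\tau\le\infty$ be the first round in which a final atom is sampled. A round before $\tau$ is *regular* if it samples an idle atom, a write atom, or an alarm whose flag has not been pulled before. The other rounds before $\tau$ change only flag counts.

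Divide the rounds before $\tau$ into *epochs* $k=0,1,\dots$, reading phase and clock indices modulo $P$. Epoch $k$ ends with its first round after which $u_{k+1}\ge2Gu_k$. Let $R_k$ be the value of $u_k$ at the start of epoch $k$.

**Lemma 2** (Clock)**.** *There is a constant $C_1$ such that every epoch $k$ that is reached has the following properties.*

*(i) At its start, $u_i\le R_k/(2G)$ for $i\ne k$, all $x_p\le3ZG^k$, and $R(2G)^k\le R_k\le RC_1^k$.*

*(ii) In each regular round, $t=O(u_k)$ and the sampled atom belongs to phase $k$ or $k+1$.*

*(iii) Throughout the epoch, $u_k=O(R_k)$ and all $x_p\le3ZG^{k+1}$.*

*In particular, the epoch has finitely many regular rounds. If it ends, its last round samples $\mathsf I_{k+1}$.*

*Proof.* Claim (i) holds for $k=0$. We use induction over rounds, and consider a regular round of epoch $k$. Before this round, $u_{k+1}<2Gu_k$, and clock levels other than $u_k,u_{k+1}$ are at most $R_k/(2G)$.

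Each of $D$, $D'$ and $x_p$ in (7) is at most $6\bar\kappa ZG^{k+1}\le R_k/100$. Also $\eta_0R\le R_k/100$. Hence every idle atom, write atom or unused alarm of phase $i$ has

$$C_i-R_k/50\le S\le C_i. \tag{8}$$

*Step 1: elapsed time.* The sampled atom has score $O(u_k)$, while $S(\mathsf L_j)\ge f_j-R_k/50$. By (3), $f_j=O(u_k+t^{2/3})$ for every $j$. All other levels are $O(u_k)$. Since levels dominate counts, $t=O(u_k+t^{2/3})$, and so $t=O(u_k)$. The slack is thus $O(u_k^{2/3})$, which is at most $u_k/100$ for large $Z_0$.

*Step 2: other phases.* For $i\notin\{k,k+1,k+2\}$ we have $C_i\le3u_k/(2G)\le C_k-u_k/2$. Moreover,

$$C_{k+1}-C_{k+2}=(1+\eta_k)u_k-\eta_{k+1}u_{k+1}-u_{k+2}\ge u_k/2 .$$

By (8), comparison with $\mathsf I_k$ or $\mathsf I_{k+1}$ excludes every phase except $k$ and $k+1$. This proves (ii).

*Step 3: growth of the clock.* Only $\mathsf I_k$ pulls clock arm $k$. If it is sampled, comparison with $\mathsf I_{k+1}$ gives

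$$\eta_ku_k-R_k\le C_{k+1}-C_k\le R_k/50+O(u_k^{2/3}).$$

Since $\eta_k$ is bounded below, $u_k=O(R_k)$ also holds after the pull.

*Step 4: growth of the registers.* Suppose a write atom with target $p$ and demand $D$ is sampled. It differs from the idle atom of its phase only at $p$ and at the registers read in $D$. The counts of the latter are at most $D$. Steps 1 and 3 give $B+2\log t=O(Z^{2/3}+k)$, so (3) yields

$$x_p\le D+x_p^{2/3}+O(Z^{2/3}+k+D^{2/3}).$$

This implies $x_p=O(D+Z^{2/3}+k)$. Substituting that bound into $x_p^{2/3}$ shows that, even after the pull,

$$x_p\le D+O(Z^{2/3}+k+D^{2/3}). \tag{9}$$

Only one of the phases $k,k+1$ is odd, so the registers read in $D$ have not changed during the epoch. Hence $D\le6\bar\kappa ZG^k$. For large $Z_0$, the right side of (9) is at most $(6\bar\kappa+3)ZG^k=3ZG^{k+1}$. This proves (iii).

At the end of the epoch, $2Gu_k\le R_{k+1}\le2Gu_k+O(1)$. This gives (i) for $k+1$. □

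For odd $k$, the *block* of the instruction in phase $k$ consists of epochs $k-1$ and $k$. Put

$$E=Z^{2/3}+k+D^{2/3}+(D')^{2/3},$$

with $D'=0$ for a write.

**Lemma 3** (Instructions)**.** *During a block, no register changes except the target of a write.*

*(i) If the block of a write is completed, then $x_p^{\rm new}=\max\{x_p^{\rm old},D\}+O(E)$.*

*(ii) Before $\tau$, the first pull of flag $j$ can occur only in a block of test $j$ with $D-D'\ge-O(E)$.*

*(iii) A block of test $j$ can be completed only if $D-D'\le O(E)$.*

*Proof.* The first statement follows from Lemma 2(ii), because even phases are empty. A completed block contains a round that samples $\mathsf I_k$.

For (i), inequality (9) gives the upper bound. When $\mathsf I_k$ is sampled, comparison with $\mathsf W_k$ shows that either $x_p\ge D$ or $D-x_p=O(E)$. Levels never decrease, so the lower bound follows.

For (ii), the first pull occurs in a regular round, and hence in a block of test $j$. Compare $\mathsf L_j$ with $\mathsf I_k$, using $f_j=0$.

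For (iii), compare the sampled atom $\mathsf I_k$ with $\mathsf L_j$. If the flag has count $n$, this gives $D-D'+f_j-n^{2/3}\le O(E)$. Finally, $f_j\ge n\ge n^{2/3}$. □

### B.3 Cancellation of the Gains

Number the layers $\ell=0,1,\dots$ consecutively across passes. Let $\Psi_\ell$ be the item map of layer $\ell$, as given in Section 4.2. For $\ell\ge1$, let $y^\ell$ be the vector of even register levels after $\ell$ completed layers, divided by $ZK^\ell$. Put $X_\ell=Z(2K)^\ell$. Since $2K\ge64$,

$$2^\ell X_\ell^{-1/3}\le Z^{-1/3}2^{-\ell}. \tag{10}$$

**Lemma 4** (Layers)**.** *Every completed layer satisfies*

$$\|y^{\ell+1}-\Psi_\ell(y^\ell)\|_\infty=O(Z^{-1/3}2^{-\ell}).$$

*If test $j$ is reached in layer $\ell$, and $o_j$ is the wire value encoded by $y^\ell$, then*

$$\frac{D-D'}{ZK^{\ell+1}}=o_j+O(Z^{-1/3}),\qquad \frac{E}{ZK^{\ell+1}}=O(Z^{-1/3}). \tag{11}$$

*Proof.* We maintain two invariants at the start of layer $\ell$. The entries of $2^{-\ell}y^\ell$ lie in $[1/3,3]$, and all odd registers have level at most $X_\ell/3$. Both hold for $\ell=0$.

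*Step 1: loads.* By Lemma 3, the first loads produce $Zy^0$ with relative error $O(Z^{-1/3})$. In later passes, the even levels are at least $X_\ell/3\ge24Z$, which exceeds every loaded constant. The epoch index is $k=O(\ell+1)$, so these loads cause relative errors $O(X_\ell^{-1/3})$.

*Step 2: hops.* We claim that after hop $s<2r$, item $i$ occupies register $p=2i+s$ with level

$$\big(1+O(X_\ell^{-1/3})\big)\,ZK^\ell\,y_i^\ell\,\lambda_i\,\kappa_{p-s}\cdots\kappa_{p-1}. \tag{12}$$

Here $\lambda_i=\rho_j$ if the item has had a marked read at candidate $j$ in this layer, and $\lambda_i=1$ otherwise.

Assume the claim for earlier hops, and consider a target $p$ of hop $s\le2r$. Its demand is $O(X_\ell)$, and for large $Z_0$ it is at least

$$\tfrac18X_\ell\,\kappa_{p-s}\cdots\kappa_{p-1}.$$

If $s=1$, this exceeds the old level, which is at most $X_\ell/3$. If $s\ge2$, the level before the hop is at most $4X_\ell\,\kappa_{p-s+2}\cdots\kappa_{p-1}$. The demand is again larger, because it has two more factors, whose product is at least $36$.

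By Lemma 3, the target therefore ends at its demand, or at the larger of its two demands, with error $O(X_\ell^{2/3})$. This proves (12).

*Step 3: the last hop and the tests.* Reading an item after hop $2r-1$ supplies the one missing factor $\kappa_p$. The read returns

$$\big(1+O(X_\ell^{-1/3})\big)\,ZK^{\ell+1}y_i^\ell\lambda_i .$$

After division by $ZK^{\ell+1}$, all errors are $O(2^\ell X_\ell^{-1/3})$. Inequality (10) now gives both claims of the lemma.

*Step 4: the invariants.* The odd registers end at levels at most $4X_\ell K/6=X_{\ell+1}/3$.

Let $\bar y^\ell$ be the exact trajectory from $y^0$. It has $\bar y^\ell_\circ=2^\ell$, and inspection of the gate table shows that all its entries lie in $[2^{\ell-1},2^{\ell+1}]$. Each $\Psi_\ell$ is $2$-Lipschitz in the sup norm, so

$$\|y^{\ell+1}-\bar y^{\ell+1}\|_\infty\le\sum_{i\le\ell}2^{\ell-i}\,O(Z^{-1/3}2^{-i})=O(2^\ell Z^{-1/3}).$$

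For large $Z_0$, this restores the first invariant. □

### B.4 Settling on a Candidate

**Lemma 5** (Commitment)**.** *Suppose that no flag other than $j$ is pulled before $\tau$. If $\tau<\infty$, then flag $j$ is pulled before $\tau$. If there are finitely many regular rounds, then $m_t=\mathsf F_j$ for all $t\ge C_3U$, where $C_3$ is a constant and $U$ is evaluated after the last regular round.*

*Proof. Step 1: the first final atom.* Suppose $\tau<\infty$. In round $\tau$, Lemma 2 together with (4) and (7) shows that idle and write atoms have score at most $2U$, and that

$$f_i-U\le S(\mathsf L_i)\le f_i+2U,\qquad S(\mathsf F_i)\le2f_i-9U .$$

Also $t=O(U+f_j)$, so the slack is at most $(U+f_j)/10$. If $\mathsf F_i$ is sampled, comparison with $\mathsf L_j$ gives

$$2f_i\ge0.9f_j+7.9U .$$

Thus $f_i>0$, which forces $i=j$ and $f_j\ge7U$.

*Step 2: no return.* While only $\mathsf L_j$ and $\mathsf F_j$ are sampled, $U$ is fixed and no other score increases. All other scores therefore stay at most $2U$. Test $j$ reads odd registers, whereas candidate $j$ is an even register, so

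$$S(\mathsf L_j)\ge f_j-U,\qquad S(\mathsf F_j)\ge f_j+n_j-C_2U .$$

Average these bounds with weight $1/C_2$ on the second. The larger of the two scores then exceeds $2U$ by at least

$$f_j-4U+n_j/C_2\ \ge\ \tfrac38(U+f_j)+n_j/C_2 .$$

This exceeds the slack, which is $O((U+f_j+n_j)^{2/3})$. By induction, only $\mathsf L_j$ and $\mathsf F_j$ are sampled from round $\tau$ on.

*Step 3: the time to settle.* Suppose there are finitely many regular rounds. The last one occurs at time $O(U)$ by Lemma 2. Whether or not $\tau$ is finite, every later round samples $\mathsf L_j$ or $\mathsf F_j$.

By (4), each such round increases $S(\mathsf F_j)-S(\mathsf L_j)$ by at least $1$. This difference starts at $-O(U)$ or above. For $t\ge C_3U$ it exceeds the slack, so $\mathsf L_j$ is no longer sampled. □

*Proof of Theorem 1.* Let $v^i$ be the wire vector encoded by $y^\ell$ when layer $\ell$ is the first layer of pass $i$. The item maps implement the gates exactly, and each layer is $2$-Lipschitz on wires. Lemma 4 therefore gives, for every completed pass,

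$$\|v^{i+1}-\Phi(v^i)\|_\infty=O(Z^{-1/3}2^{-i})\le\varepsilon2^{-i}.$$

So the $v^i$ form an initial segment of an $\varepsilon$-orbit. By Lemma 3 and (11), two facts hold for large $Z_0$:

- The flag of a silent output is never pulled before $\tau$.
- A test with $o^i_j>\varepsilon$ is never completed.

In case (a), Lemma 5 gives $\tau=\infty$. All rounds are regular, so every epoch ends, and every clock arm is pulled infinitely often. In epoch $k$, the registers have $O(ZG^k)$ pulls. The clock arms have at least a constant multiple of $R((2G)^k-1)$ pulls. This proves (a).

In case (b), no epoch beyond $P(N+1)$ is reached. By Lemma 2, there are finitely many regular rounds and $U=O(ZC_1^{P(N+1)})$. Apply Lemma 5 and use $Z=O(\varepsilon^{-3}\log^3(1/\delta))$. □

### B.5 Realizing Effectively Open Basins

We prove that (b) implies (c) in Theorem 2. The implication from (c) to (a) is immediate.

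A *counter machine* has finitely many states and finitely many nonnegative integer counters. Depending on its state and on which counters are zero, a step changes the state and adds $-1$, $0$ or $1$ to each counter. Counter machines compute all partial recursive functions (Minsky, 1967).

Hence there is one nonhalting machine, with distinguished states $q_1,\dots,q_d$, that has the following property. Given programs enumerating sets $\mathcal E_1,\dots,\mathcal E_d\subseteq\mathbb N^{d+1}$, one can compute an input $N_*$ such that the values of the counters $(N_0,\dots,N_d)$ at visits to $q_j$ are exactly the elements of $\mathcal E_j$. The input is placed in one counter, and the others start at zero.

*Step 1: the enumerated sets.* Let $\mathcal E_j$ consist of the tuples for which

$$\{x\in I^d:\ |N_0\rho(x_c)-N_c|\le2\ \text{ for }c=1,\dots,d\}\subseteq O_j. \tag{13}$$

The complement of the left side is effectively open. By compactness, (13) holds exactly when finitely many boxes from that complement and from $O_j$ cover $I^d$. So $\mathcal E_j$ can be enumerated.

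If $\vartheta_{1:d}\notin O_j$, every tuple in $\mathcal E_j$ has $\max_c|N_0\rho_c-N_c|>2$.

If $\vartheta_{1:d}\in O_j$, some tuple in $\mathcal E_j$ has $\max_c|N_0\rho_c-N_c|\le1/2$. Indeed, take $N_0$ large and let $N_c$ be an integer nearest to $N_0\rho_c$. Since $\rho$ has a continuous inverse, the left side of (13) then lies in a small neighbourhood of $\vartheta_{1:d}$.

*Step 2: the circuit.* Use a unit wire $e$, a wire $z_q$ for each state, a wire $\nu_c$ for each counter, and the outputs. Write

$$\widehat y=\min\{e,\max\{0,3y-e\}\}.$$

Suppose $e>0$, each $z_q$ is within $e/3$ of $e\,\mathbf 1\{q\text{ is the current state}\}$, and each $\nu_c$ is within $e/3$ of $N_ce$. Then $\widehat z_q$ and $\widehat\nu_c$ lie in $\{0,e\}$, and they indicate the current state and the nonzero counters exactly.

Any Boolean function of these indicators is computed by $\min$, $\max$ and $y\mapsto e-y$. The circuit keeps $e$, writes the indicators of the next state to the wires $z_q$, and adds $-e$, $0$ or $e$ to each $\nu_c$. It also sets

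$$o_j\leftarrow\min\Big\{2\widehat z_{q_j}-e,\ \ e-\max_{1\le c\le d}|\rho_c\nu_0-\nu_c|\Big\}.$$

This circuit, and hence its set of atoms, does not depend on the sets $O_j$.

*Step 3: stability.* Encode the initial configuration exactly with $e^0=1/(2N_*+2)$, and set $o_j^0=-e^0$. Put

$$\varepsilon=\frac{e^0}{200(N_*+3)}.$$

Along an $\varepsilon$-orbit, $|e^i-e^0|\le2\varepsilon$. As long as the hypothesis of Step 2 holds, each state wire is within $2\varepsilon$ of its correct value after the next step.

After step $i$, every counter is at most $N_*+i+1$. That step therefore changes $\nu_c-N_ce$ by at most $(N_*+i+2)\varepsilon2^{-i}$. These changes sum to $(2N_*+6)\varepsilon=e^0/100$. By induction, the hypothesis of Step 2 holds forever, and the orbit follows the machine.

*Step 4: the outputs.* Consequently, $o^{i+1}_j$ is within $e^0/25$ of

$$e^i\min\Big\{\pm1,\ 1-\max_c|N_0\rho_c-N_c|\Big\},$$

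where the sign is positive exactly when the machine is in state $q_j$.

By Step 1, output $j$ is silent if $\vartheta_{1:d}\notin O_j$. If $\vartheta_{1:d}\in O_j$, it fires at a step that does not depend on the orbit. The sets are disjoint, so Theorem 1 gives (c). All choices above are computable. □

### B.6 Every Basin Is Effectively Open

Fix any finite warm start and an arm $j$. Let $\mathcal G$ be the set of atoms whose best arm is $j$, and let $p(\vartheta)$ be the probability of settling on $j$. The claim is trivial if $\mathcal G$ or its complement is empty, so assume neither is.

*Step 1: when settling is impossible.* Suppose some $m\notin\mathcal G$ minimizes $\mathrm{kl}(\vartheta_j,\theta^m_j)$ over all atoms. At most two distinct means attain this minimum.

On the event of settling on $j$, the log-odds of any atom against $m$ eventually behave in one of three ways. They are constant, they tend to $-\infty$, or they equal a constant plus one common centred random walk. That walk is almost surely negative infinitely often.

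Hence $\sum_t\pi_t(m)=\infty$ on this event. By the conditional Borel–Cantelli lemma, $m$ is then sampled infinitely often. So $p(\vartheta)=0$.

*Step 2: certificates.* Let $m^*\in\mathcal G$, and let $\lambda,q\in(0,1)$ be rational. Call $(m^*,\lambda,q)$ *valid* at $\vartheta$ if, for a reward $Y$ of arm $j$,

$$\mathbb E_{\vartheta_j}\Big[\big(p_{\theta^m_j}(Y)/p_{\theta^{m^*}_j}(Y)\big)^\lambda\Big]<q\qquad\text{for all }m\notin\mathcal G .$$

If Step 1 does not apply, a valid triple exists. To see this, take a minimizer $m^*$ and differentiate at $\lambda=0$. For a valid triple, put

$$V_t=\sum_{m\notin\mathcal G}\big(\pi_t(m)/\pi_t(m^*)\big)^\lambda .$$

Given the past, $\mathbb P(A_t\ne j)\le V_t$ and $\mathbb E[V_{t+1}\mathbf 1\{A_t=j\}]\le qV_t$. The conditional probability of playing another arm from round $t$ on is therefore at most $V_t/(1-q)$. Hence

$$p(\vartheta)\ge\mathbb E_\vartheta\big[(1-V_t/(1-q))^+\big]. \tag{14}$$

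*Step 3: completeness.* By Jensen's inequality, validity makes the log-odds in $V_t$ drift downward when arm $j$ is pulled. Thus $V_t\to0$ almost surely on the event of settling. By Fatou's lemma and (14), the right side of (14) tends to $p(\vartheta)$.

So $p(\vartheta)>1/2$ exactly when some valid triple and some $t$ make that right side exceed $1/2$. The right side is a computable function of $\vartheta$: it is a finite sum for Bernoulli rewards, and an integral of a bounded computable function against a Gaussian law otherwise.

The basin is therefore an enumerable union of sets defined by finitely many strict inequalities between computable functions. Hence it is effectively open.

Basins of different arms are disjoint. Fixing the auxiliary means at a rational point of $I$ shows that (a) implies (b), which completes the proof of Theorem 2. □

### B.7 Consequences

*Proof of Theorem 3.* Let $\sigma$ be the sign of $\rho'$, and let $\gamma=\min\{1,\min_I|\rho'|\}>0$. Use the circuit

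$$\alpha\leftarrow2\alpha,\qquad\beta\leftarrow\beta,\qquad o_j\leftarrow\min_{c\ne j}\sigma(\rho_j\alpha-\rho_c\alpha)-\beta,$$

with $\alpha^0=\beta^0=1/2$, $o_j^0=-1/2$ and $\varepsilon=1/16$.

Every $\varepsilon$-orbit has $\alpha^i\ge2^{i-2}$ and $\beta^i\in[3/8,5/8]$. The output of a candidate that is not best stays at most $-5/16$, so it is silent. The best candidate has

$$o_j^{i+1}\ge\gamma\Delta2^{i-2}-11/16,$$

so its output fires by step $\lceil\log_2(4/(\gamma\Delta))\rceil+1$. Theorem 1(b) gives the first claim.

For the second claim, each round before settling costs at most $|I|$, and the failure event costs at most $\delta T|I|=|I|$. □

*Proof of Corollary 1.* Given a Turing machine, enumerate a box containing $I^d$ into $O_1$ if and when the machine halts. Leave the other sets empty, and compute the weights of Theorem 2.

If the machine halts, then on every task the learner settles on arm $1$ with probability at least $1-\delta$. If it does not halt, all outputs are silent. By Theorem 1(a), with the same probability the fraction of pulls of arm $1$ then tends to zero.

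Regret per round lies in $[0,|I|]$, so Fatou's lemma and its reverse give the two stated bounds. An algorithm distinguishing them would decide the halting problem. □
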